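# A Square-Root Law for Adaptive Beamforming from One-Bit Samples of a Random Phase-Only Array

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beamformers built from a one-bit covariance have been found to lose signal-to-interference-plus-noise ratio (SINR) in proportion to the interference power. We ask how much of this loss is forced by the bits themselves. The model has $K$ elements, $L$ snapshots, and a fixed number $M$ of Gaussian interferers of equal, known power. The unknown array responses have independent uniform phases, and $\beta$ is the total power per element in noise units. Suppose $M\ge3$, $K$ is large, $\beta\ge\log K$, and $L\gtrsim\min\{K,\sqrt\beta\log K\}$. Then the least excess loss attainable with probability 0.9 has order $(\sqrt\beta+\beta/K)/L$ whenever this is below one, up to logarithms in the second term. For $\sqrt\beta\log\beta\le K\le\beta/\log^2\beta$, the optimal coefficient of $1/L$ is asymptotically $c_*M\sqrt\beta$, with $c_*\approx0.694$. The law fails for one or two interferers, which at very high power and accuracy are harder to null than three.

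**Index Terms**—Adaptive beamforming, one-bit quantization, sample support, Fisher information

## I. Introduction

An array that keeps only the signs of its samples must still null interferers far above its noise floor. For many strong interferers, Kogan and Appadwedula [1] approximate the ratio of unquantized to quantized SINR by

$$1+\Big(\frac\pi2-1\Big)\beta\frac ML\qquad\text{and}\qquad 1+\frac{\pi-2}{8}\,\beta\frac ML \tag{1}$$

for a one-bit covariance and a hybrid cross-covariance, respectively. Either way, 10 dB more interference calls for ten times more data. Is that the price of the bits, or of reducing them to a covariance?

The closest earlier work is of three kinds.

- (a) Second-order methods use the arcsine law [2], [3], dithered covariances [4], or information bounds based on pairwise products [5]. At fixed bit depth, the guarantees of [3], [4] give a squared subspace error of order $1/L$ that does not vanish with the noise. This corresponds to a loss of order $\beta/L$.
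- (b) If the interfering waveforms were known, each element would face a binary regression. Kuchelmeister and van de Geer [6] and Hsu and Mazumdar [7] show that its squared error is proportional to the noise *amplitude*. This is the origin of our square root, but here the waveforms are unobserved.
- (c) For unquantized data, the loss of sample matrix inversion is classical [8]. Cheng, Chen, and Song [9] give a first-order bound over all beamformers, which we evaluate for one-bit data.

We treat a fixed number of equal-power interferers with random phase-only responses. With at least three of them, the known-waveform rate turns out to be attainable blindly once $K\ge\sqrt\beta\log\beta$, under the size conditions of Theorem 1. Smaller arrays pay an unavoidable further term. The attaining estimator counts sign patterns that are almost impossible.

Section II gives the model, Section III the theorems, and Section IV the estimator. Section V compares the results with (1), and Section VI concludes. All proofs are in the appendices.

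## II. Population Model

As in [1], the signal-free snapshots are independent copies of

$$z=\sqrt p\,Vs+n,\qquad R=\mathbb E\,zz^H=\mathbf I+pVV^H,\qquad \beta=1+Mp,$$

where $s\sim\mathcal{CN}(0,\mathbf I_M)$ and $n\sim\mathcal{CN}(0,\mathbf I_K)$ are independent and $V_{km}=e^{j\theta_{km}}$. We assume the following throughout.

1. The phases of $V$ and of the unit-modulus look vector $v_0$ are independent and uniform. This models an uncalibrated, distributed array.
2. The receiver knows $M$, $p$, and $v_0$. It observes only the signs of $\operatorname{Re}z$ and $\operatorname{Im}z$.
3. $M$ is fixed. Positive constants $c,C$ depend only on $M$ and may change between occurrences.

The excess loss of a weight vector, relative to the weights that know $R$, is

$$\mathcal E(w)=\frac{\text{SINR}_{\rm opt}}{\text{SINR}(w)}-1=\frac{(w^HRw)(v_0^HR^{-1}v_0)}{|w^Hv_0|^2}-1 .$$

Let $\mathcal E^*$ be the infimum of the $x$ for which some beamformer achieves $\Pr(\mathcal E\le x)\ge0.9$.

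Write $\theta_k\in\mathbb T^M$ for the phases of element $k$. A *shift* adds the same vector to every $\theta_k$. Shifts and permutations of the interferers preserve $R$, and phase arrays so related are called *equivalent*.

Put $d=2M$ and $\sigma=p^{-1/2}$. Identify $\mathbb C^M$ with $\mathbb R^d$ through $x\cdot x'=\operatorname{Re}x^Hx'$, and let $a(\vartheta)=(e^{j\vartheta_m})_m$. For $q\in\mathbb Z_4$, the observed sign of $\operatorname{Re}(j^qz_k)$ is

$$\operatorname{sgn}(b\cdot g+\sigma\xi),\qquad b=a(\theta_k+q\tfrac\pi2\mathbf 1),$$

where $g=\sqrt2\,\bar s\sim\mathcal N(0,\mathbf I_d)$ and $\xi\sim\mathcal N(0,1)$. We call $b$ a *channel*. The $2K$ channels with $q=0,1$ have independent noises, and the others are their negatives.

Below, $\Phi$ is the normal distribution function and $\psi=(\Phi')^2/(\Phi(1-\Phi))$. Vectors carry the Euclidean norm $|\cdot|$, and $|w|_R^2=w^HRw$.

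## III. One-Bit SINR Limits

### A. Finite-Sample Results

**Theorem 1.** *Let $M\ge3$, $K\ge C$, and $\beta\ge\log K$. For every $L$,*

$$\mathcal E^*\ge c\min\Big\{1,\ \frac1L\Big(\sqrt\beta+\frac{\beta}{K\log\beta}\Big)\Big\}.$$

*If $L\ge C\min\{K,\sqrt\beta\log K\}$, then*

$$\boxed{\mathcal E^*\le \frac CL\Big(\sqrt\beta+\frac{\beta\log K}{K}\Big).}$$

When also $K\ge\sqrt\beta\log\beta$, the bounds match and $\mathcal E^*\asymp\sqrt\beta/L$.

### B. First-Order Coefficient

Fix $(\theta,v_0)$ and let $J$ be the Fisher information for $\theta$ in one quantized snapshot. Define the symmetric matrix $H$ by $\mathcal E(R(\theta+\delta)^{-1}v_0)=\delta^TH\delta+o(|\delta|^2)$, and put $\mathcal C=\operatorname{tr}(HJ^\dagger)$.

Suppose $\theta$ is identifiable up to equivalence and $J$ is nonsingular modulo shifts. As $L\to\infty$, the local minimax value of $L\,\mathbb E\mathcal E$ over all beamformers is then at least $\mathcal C$ [9, Thm. 1]. The maximum likelihood estimate is asymptotically normal with covariance $J^\dagger/L$ [10, Ch. 5]. For its plug-in weights, $L\mathcal E$ therefore has a limit law with mean $\mathcal C$.

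**Theorem 2.** *Let $M\ge3$ and $\beta\to\infty$ with $\sqrt\beta\log\beta\le K\le\beta/\log^2\beta$. The two conditions above hold with probability tending to one, and in probability*

$$\boxed{\frac{\mathcal C}{M\sqrt\beta}\to c_*=\frac{\sqrt{\pi/2}}{\int_{\mathbb R}\psi}\approx0.694.}$$

### C. One or Two Interferers

**Theorem 3.** *Let $M\in\{1,2\}$, $K\ge C$, $\beta\ge K^2$, and $L\ge K$. Then*

$$c\min\{\beta/L,\ 1/K\}\le\mathcal E^*\le C\beta/L .$$

Thus for $\beta\ge K^2$ and $L\ge K\beta$, three interferers cost less than one or two, by a factor of at least $cK/\log K$. With $M\le2$, the responses can be warped without changing which noiseless sign patterns are possible. With $M\ge3$ they are infinitesimally rigid (Lemma 2).

## IV. Rare-Pattern Estimator

If a positive combination of $d$ channels nearly vanishes, their bits are rarely all positive. The frequency of that event measures how nearly it vanishes.

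Let $\mathcal U$ be the open set of real $d\times d$ matrices $B$ for which the least eigenvalue of $BB^T$ is simple and has a unit eigenvector $\lambda$ with positive entries. Let $s(B)$ be the product of the $d-1$ largest singular values. The functions $h=\det B/s(B)$ and $u=\operatorname{adj}(B)\lambda/s(B)$ are smooth on $\mathcal U$ and satisfy

$$|u|=1,\qquad Bu=h\lambda,\qquad B^T\lambda=hu,\qquad \mathrm dh=\lambda^T(\mathrm dB)u. \tag{2}$$

**Lemma 1.** *For independent standard Gaussian $g,\xi\in\mathbb R^d$,*

$$P(B):=\Pr(Bg+\sigma\xi>0)=(h^2+\sigma^2)^{(d-1)/2}F(B,\sigma),$$

*where $F$ is smooth and positive on $\mathcal U\times\mathbb R$.*

For $\phi\in(\mathbb T^M)^d$, let $B(\phi)$ have rows $a(\phi_i)$, and let $\nabla_i$ be the gradient in $\phi_i$. Let $\Omega$ be the open set where $B(\phi)\in\mathcal U$, all $M$ complex coordinates of $u$ are nonzero, and $\nabla_ih\ne0$ for every $i$. Both $\Omega$ and $h$ are shift invariant.

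A *tuple* $I$ is an ordered list of $d$ channels from distinct elements. There are $KN$ tuples, where $N=4^d(K-1)\cdots(K-d+1)$. Let $\phi_I$ be the phases of $I$, let $\gamma_I=\nabla_\theta h(\phi_I)$, and let $X_I$ indicate that all $d$ bits are positive.

Fix a smooth probability density $\chi$ supported in $[1,2]$. Lemma 3 supplies a smooth, shift-invariant $\omega\ge0$ with compact support in $\Omega$. At scale $\tau$, set

$$W=\omega\,\tau^{-1}\chi(h/\tau),\qquad D=(d-1)h(h^2+\sigma^2)^{(d-3)/2}F,$$

$$\Gamma=\frac1N\sum_IW(\phi_I)\gamma_I\gamma_I^T,\qquad T=\frac1N\sum_I\frac{W(\phi_I)}{D(\phi_I)}\gamma_IX_I .$$

Let $\widetilde T$ be $T$ with each coordinate clipped to $[-\Lambda,\Lambda]$. Given an estimate $\theta'$, evaluate all coefficients at $\theta'$ and update with $n$ fresh snapshots:

$$\theta^+=\theta'+\Gamma(\theta')^\dagger\Big(\frac1n\sum_{l=1}^n\widetilde T^{(l)}-\mathbb E_{\theta'}\widetilde T\Big). \tag{3}$$

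Put $\tau_*=\sigma+C_0\log K/K$, and call the scales $2^i\tau_*\le\tau_0$, $i\ge0$, *admissible*. The constants $\Lambda,C_0,C_1$ are large and $\tau_0$ is small. The procedure is as follows.

1. From $n_0=\lceil C_1\log K\rceil$ snapshots, form the Van Vleck estimate $\widehat R_{\rm VV}$ using the known $\beta$. Put $Y=(\widehat R_{\rm VV}-\mathbf I)/p$. Choose a phase-only $V'$ minimizing the largest entry of $V'V'^H-Y$ in modulus.
2. Let $\tau_1$ be the largest admissible scale. For $i=1,2,\dots$, apply (3) with $n_i=2^in_0$ and $\tau_i=\max\{2^{1-i}\tau_1,\tau_*\}$, as long as $2n_i\le L$.
3. From the final $\widehat V$, output $\widehat w=(\mathbf I+p\widehat V\widehat V^H)^{-1}v_0$.

## V. Results

Under the hypotheses of Theorem 1, a sufficiently small fixed loss requires $\sqrt\beta+\beta/K$ snapshots, up to logarithms. In the regime of Theorem 2, the first-order counterpart of (1) is

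$$1+0.694\,\sqrt\beta\,\frac ML .$$

For large $\beta$ this is below even the hybrid expression, which uses full-precision data. The proof shows that the Cramér–Rao bound for the phases is asymptotically the same, in trace, as if the waveforms were known.

The comparison has limits. The approximations (1) concern many weakly correlated interferers and do not require known powers, whereas we fix $M$ and know $p$. We prove no separate lower bound for covariance-based methods. The constants in Theorem 1 are not explicit, and a logarithmic gap remains in its second term. Our estimator sums over $O(K^{2M})$ tuples, so it establishes what the bits contain rather than a practical design. No simulations are reported.

## VI. Conclusion

For large random phase-only arrays with a fixed number $M\ge3$ of interferers of equal, known power, the sample support needed with one-bit data grows like the interference amplitude, up to logarithms, until that amplitude reaches $K$. Beyond that point it grows like the power divided by $K$. Whether these rates can be attained at the cost of a correlator remains open.

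## Appendix A: Probability of a Rare Pattern

*Proof of Lemma 1.* Let $r^2=h^2+\sigma^2$. Since $\lambda$ is an eigenvector of the covariance, $Bg+\sigma\xi=rt\lambda+X$. Here $t$ is standard normal, and $X$ is an independent nondegenerate Gaussian on $\lambda^\perp$ with density $f$.

This vector is positive exactly when $rt>0$ and $X\in rtS$, where $S=\{x\perp\lambda:x+\lambda>0\}$ is the simplex with vertices $e_i/\lambda_i-\lambda$. Hence

$$P=r^{d-1}\,\mathbb E\Big[t_+^{d-1}\int_Sf(rtx)\,\mathrm dx\Big].$$

The expectation is positive. It is smooth because $f(rtx)$ depends on $r$ through $r^2$. ∎

On compact subsets of $\Omega$, for $|h|\le3\tau$ and $\sigma\le\tau\le1$, it follows that

$$P=O(\tau^{d-1}),\qquad \nabla P=D\nabla h+O(\tau^{d-1}),\qquad \nabla^2P=O(\tau^{d-3}). \tag{4}$$

Also $D\asymp\tau^{d-2}$ wherever $W\ne0$.

## Appendix B: Rigidity and Conditioning

Here $M\ge3$. Call $u=(r_me^{j\alpha_m})_m$ *regular* if all $r_m>0$ and no sum $\sum\pm r_m$ vanishes. With $t=\vartheta-\alpha$ we have $u\cdot a(\vartheta)=\sum r_m\cos t_m$. For regular $u$, the zero set $Z_u$ of this function is a nonempty hypersurface on which its gradient does not vanish.

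**Lemma 2.**

*(i) If $u$ is regular and $v\cdot a$ vanishes on a nonempty open subset of $Z_u$, then $v\in\mathbb Ru$.*

*(ii) Let $f:\mathbb T^M\to\mathbb R^M$ be smooth. Suppose $\sum_i\nabla_ih(\phi)\cdot f(\vartheta_i)=0$ whenever $\phi_i=\vartheta_i+q_i\frac\pi2\mathbf 1$, $\phi\in\Omega$, and $h(\phi)=0$. Then $f$ is constant.*

*(iii) For each nonzero $x\in\mathbb R^M$, $x\cdot\nabla_dh\ne0$ somewhere on $\Omega\cap\{h=0\}$.*

*Proof.* (i) No $\sin t_m$ vanishes on an open subset of $Z_u$, since the normal there would be $e_m$ while the $m$th gradient component is zero. So pass to a coordinate box in $(t_1,\dots,t_{M-1})$ on which all $\sin t_m\ne0$.

On this box, $\nabla(v\cdot a)=\mu\nabla(u\cdot a)$ for a scalar function $\mu$. The $m$th component shows that $\mu$ is a function of $t_m$ alone, for each $m$. Since $t_1$ and $t_2$ vary independently, $\mu$ is constant. Each $t_m$ ranges over an interval, so $v_m=\mu u_m$.

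(ii) Fix a regular $u$. By (i), there are $\vartheta_1,\dots,\vartheta_{d-1}\in Z_u$ whose images under $a$ form a basis of $u^\perp$. Again by (i), for a dense set of $\vartheta_d\in Z_u$, the linear relation among the $d$ vectors $a(\vartheta_i)$ has no zero coefficient. Choosing $q_i\in\{0,2\}$ to make the coefficients positive gives a point of $\Omega\cap\{h=0\}$.

By (2), the hypothesis says that the values of $Q=\sum_mr_mf_m\sin t_m$ at these points obey the same relation. By continuity, $Q$ agrees on $Z_u$ with a linear function of $a$:

$$Q=\sum_m(\mu_m\cos t_m+\mu_m'\sin t_m)\quad\text{on }Z_u. \tag{5}$$

Take $r_3>\sum_{m\ne3}r_m$, so that $u$ is regular and $t_3$ can be solved for any values of the other $t_m$. The set $Z_u$ is invariant under sign changes of $t_1$ and $t_2$. The alternating sum of (5) over these four sign choices vanishes. Dividing by $4t_1t_2$ and letting $t_1,t_2\to0$ gives

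$$r_1\partial_2f_1+r_2\partial_1f_2+\sum_{m\ge3}r_m\sin t_m\,\partial_1\partial_2f_m=0 .$$

For any given $\vartheta$, apply this with $\alpha=\vartheta-t$ and with $\alpha=\vartheta+t$, and add. We get $r_1\partial_2f_1+r_2\partial_1f_2=0$ for all small $r_1,r_2>0$, so both derivatives vanish. By relabeling, each $f_m$ depends only on $\vartheta_m$.

The part of (5) that is odd in $t_1$ now shows that $f_1(\alpha_1+t_1)+f_1(\alpha_1-t_1)$ does not depend on $t_1$. Thus $f_1''=0$, and $f_1$ is constant by periodicity. The same holds for every $f_m$.

(iii) At the points constructed in (ii), $x\cdot\nabla_dh$ is a nonzero multiple of $v\cdot a(\vartheta_d)$, where $v=(jx_mu_m)_m\notin\mathbb Ru$. Apply (i). ∎

For uniform $\vartheta$, the characteristic function of $u\cdot a(\vartheta)$ is a product of $M\ge3$ Bessel functions, each bounded by one and lying in $L^3$. Fourier inversion and Hölder's inequality give

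$$\text{density of }u\cdot a(\vartheta)\ \le\ C/\min_m|u_m|. \tag{6}$$

**Lemma 3.** *One can choose $\omega$, a compact shift-invariant neighborhood $\Omega'\subset\Omega$ of its support, $\tau_0$, and $C_0$ with the following property. Put $\mathcal I=\{I:\phi_I\in\Omega',\ |h(\phi_I)|\le3\tau\}$. With probability tending to one as $K\to\infty$, at every admissible scale:*

*(a) each pair of elements lies in at most $CN\tau/K$ tuples of $\mathcal I$;*

*(b) for $I\in\mathcal I$ and $x\ge\tau$, at most $CKx$ channels satisfy $|b\cdot u(\phi_I)|\le x$;*

*(c) $\Gamma(\theta)\succeq c\mathbf I$ on the orthogonal complement of the shifts.*

*Proof. Concentration.* Since every $\nabla_ih\ne0$, the coarea formula in any one row gives $\Pr(I\in\mathcal I\mid\text{other rows})\le C\tau$.

Given $\theta_k$ and $\theta_l$, the normalized count in (a) and the block $(K-1)\Gamma_{kl}$ are U-statistics. Their kernels have absolute mean $O(1)$, with bound and second moment $O(1/\tau)$. The same holds for $\Gamma_{kk}$ given $\theta_k$. Bernstein's inequality for U-statistics [11, Sec. 5] bounds the probability of a deviation $\eta\le1$ by $Ce^{-c\eta^2K\tau}$. For large $C_0$, a union bound covers all pairs and scales. This proves (a).

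For (b), condition on $\phi_I$. Then use (6), Chernoff's bound at dyadic $x$, and a union bound over tuples.

By shift invariance, the conditional mean of $\Gamma_{kk}$ is constant, and that of $(K-1)\Gamma_{kl}$ depends only on $\theta_k-\theta_l$. By the coarea formula in a free row, these means converge uniformly as $\tau\to0$, to a matrix $A$ and a continuous function $G$. So for any fixed $\eta$, small $\tau_0$ and large $C_0$ give

$$\Gamma_{kk}=A+O(\eta),\qquad K\Gamma_{kl}=G(\theta_k-\theta_l)+O(\eta). \tag{7}$$

*Choice of $\omega$.* Let $G_\nu$, $\nu\in\mathbb Z^M$, be the Fourier coefficients of $G$. For $x\in\mathbb C^M$ and uniform $\vartheta_i,q_i$,

$$x^H(A+G_\nu)x=\lim_{\tau\to0}\mathbb E\Big[W(\phi)\Big|\sum_i e^{j\nu\cdot\vartheta_i}(\nabla_ih)^Tx\Big|^2\Big].$$

This is an integral over $\{h=0\}$. Both it and $x^HAx$ are nonnegative and additive in $\omega$.

By Lemma 2(iii) and compactness of the unit sphere, a finite sum of shift-averaged bump functions makes $A\succ0$. By the Riemann–Lebesgue lemma, $A+G_\nu\succeq A/2$ for all but finitely many $\nu$. For each remaining $\nu\ne0$, apply Lemma 2(ii) to the real and imaginary parts of $xe^{j\nu\cdot\vartheta}$. Finitely many further bumps then make $A+G_\nu\succ0$. Hence $G_\nu\succeq-(1-c)A$ for all $\nu\ne0$.

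*Proof of (c).* Replace $G$ in (7) by a Fejér mean uniformly within $\eta$. Its coefficients are $c_\nu G_\nu$ with $0\le c_\nu\le1$, finitely many of them nonzero. Let $\sum_kx_k=0$ and $\hat x_\nu=K^{-1/2}\sum_ke^{-j\nu\cdot\theta_k}x_k$. Then

$$x^T\Gamma x\ge\sum_kx_k^TAx_k-(1-c)\sum_{\nu\ne0}c_\nu\hat x_\nu^HA\hat x_\nu-C\eta|x|^2 .$$

The sampled characters are asymptotically orthonormal, so the second sum is at most $1+o(1)$ times the first. Take $\eta$ small. ∎

Call $\theta$ *good* if the conclusions of Lemma 3 hold for all its column permutations and its rows are $\eta_0$-dense in $\mathbb T^M$, for a small constant $\eta_0$. This property is invariant under equivalence and has probability tending to one.

## Appendix C: Upper Bound Derivations

### A. One Update

Write $\|\delta\|_\infty=\max_k|\delta_k|$ and $\|\delta\|_2^2=K^{-1}\sum_k|\delta_k|^2$. Let $\bar\delta$ be the projection of $\delta$ onto the shifts.

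**Lemma 4.** *There are constants $\varepsilon,\tau_0,\Lambda$ such that the following holds. Let $\theta$ be good, let $\tau$ be admissible, and let $\delta=\theta-\theta'$ satisfy $\|\delta\|_\infty\le\varepsilon\tau$. With coefficients evaluated at $\theta'$, and in both norms, $\|\Gamma^\dagger\|\le C$ and*

$$\big\|\Gamma^\dagger(\mathbb E_\theta\widetilde T-\mathbb E_{\theta'}\widetilde T)-(\delta-\bar\delta)\big\|\le\|\delta\|/4. \tag{8}$$

*Moreover, $\mathbb E_\theta|\widetilde T_k|^2\le C\tau$ for every $k$.*

*Proof.* For small $\varepsilon$, every tuple with nonzero weight at any point between $\theta$ and $\theta'$ belongs to $\mathcal I$. Put $|\delta_I|=\sum_{l\in I}|\delta_l|$. By Lemma 3(a),

$$m_k:=\frac1{N\tau}\sum_{I\in\mathcal I,\ I\ni k}|\delta_I|\le C(|\delta_k|+\|\delta\|_2). \tag{9}$$

*The inverse.* Moving from $\theta$ to $\theta'$ changes $W\gamma_I\gamma_I^T$ by $O(\varepsilon/\tau)$, and hence changes $\Gamma$ by $O(\varepsilon)$. So $\Gamma(\theta')$ keeps its spectral gap, and its kernel is exactly the shifts. This gives the bound in $\|\cdot\|_2$.

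The gap implies $\Gamma_{kk}\succeq c\mathbf I$, and (a) implies $\|\Gamma_{kl}\|\le C/K$. For $x=\Gamma^\dagger y$, the $k$th row of $\Gamma x=y-\bar y$ gives $|x_k|\le C(\|y\|_\infty+\|x\|_2)\le C\|y\|_\infty$.

*The unclipped mean.* Each $X_I$ enters $T_k$ with a coefficient of size $O(N^{-1}\tau^{1-d})$. By (4), $\mathbb E_\theta|T_k|\le C\tau$, so $\mathbb E_\theta|\widetilde T_k|^2\le C\Lambda\tau$. Taylor's formula and (4) also give

$$|(\mathbb E_\theta T-\mathbb E_{\theta'}T-\Gamma\delta)_k|\le C(\tau+\varepsilon)m_k. \tag{10}$$

*Clipping.* Generate data under $\theta$ and $\theta'$ from the same $(g,\xi)$, and use primes for the latter. Call $I\in\mathcal I$ *active* if $X_I$ or $X_I'$ equals one. Its $d$ unquantized values are then positive under one of the two parameters. By (2), their $\lambda$-weighted sum is $O(\tau(|g|+|\xi_I|))$. Since $\lambda_i\ge c$, the true matrix $B$ of an active tuple satisfies

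$$|Bg|\le C\tau(|g|+|\xi_I|). \tag{11}$$

Fix $I\ni k$. Write $g=tu+x$ with $x\perp u$, and let $\varrho=1+|t|+|\xi_I|$. Since $|Bg|\ge c|x|$, activity forces $|x|\le C\tau\varrho$ when $\tau_0$ is small.

If $X_I\ne X_I'$, some row also satisfies $|b_i\cdot g+\sigma\xi_i|\le C|\delta_I|\varrho$. The projection of $b_i$ onto $u^\perp$ has norm at least one, so this confines $x$ to a slab of that width. Thus

$$\Pr(X_I\ne X_I'\mid t,\xi_I)\le C\varrho^{d-1}\tau^{d-2}|\delta_I|. \tag{12}$$

Condition on $(g,\xi_I)$ in this event. Suppose $I'\ni k$ is active and its noise coordinates not shared with $I$ have norm in $[i-1,i)$. By (11), all its channels satisfy $|b\cdot u|\le C\tau\varrho i/|t|$. By Lemma 3(b), there are at most $C(K\tau\varrho i/|t|)^{d-1}$ such candidates. For each, the noise condition has probability at most $Ce^{-i}$. Summing over $i\ge1$,

$$\mathbb E\big[|T_k|+|T_k'|\ \big|\ g,\xi_I\big]\le C(\varrho/|t|)^{d-1}. \tag{13}$$

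The map $T_k\mapsto T_k-\widetilde T_k$ is 1-Lipschitz and vanishes when $|T_k|\le\Lambda$. By (12), (13), and Markov's inequality, its two means differ by at most

$$Cm_k\,\mathbb E\big[\varrho^{d-1}\min\{1,\ C(\varrho/|t|)^{d-1}/\Lambda\}\big].$$

The expectation tends to zero as $\Lambda\to\infty$ by dominated convergence. Together with (9) and (10), this proves (8). ∎

### B. Initialization and Iteration

By the arcsine law and Hoeffding's inequality, $Y$ is entrywise within $\eta_0$ of $VV^H$ with probability tending to one. Then $V'V'^H=VV^H+O(\eta_0)$ entrywise.

Choose $M$ rows of $V$ close to those of the Fourier matrix, forming a matrix $V_0$. Let $V_0'$ be the same rows of $V'$. Both are within $O(\eta_0)$ of $\sqrt M$ times a unitary matrix. Hence $V'=VU+O(\eta_0)$ entrywise, where $U=V_0^H(V_0'^H)^{-1}$ is within $O(\eta_0)$ of unitary.

The rows of $V$ are dense and $V'$ is phase-only, so each column of $U$ has $\ell_1$ norm at most $1+O(\eta_0)$. Therefore $U$ is within $O(\eta_0)$ of a permutation times a diagonal unitary. For small $\eta_0$, the initial error is at most $\varepsilon\tau_1/2$ in $\|\cdot\|_\infty$, up to equivalence.

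In step $i$, absorb $\bar\delta$ into the equivalence. By Lemma 4 and Bernstein's inequality, the sampling error in (3) exceeds $\varepsilon\tau_i/4$ in $\|\cdot\|_\infty$ with probability at most $CKe^{-cn_i\tau_i}$. Otherwise (8) makes the new error at most $\varepsilon\tau_i/2\le\varepsilon\tau_{i+1}$. The product $n_i\tau_i$ is at least $cC_1\log K$, and after $O(\log K)$ steps it doubles at each step. So the total failure probability tends to zero.

Let $e_i^2$ be the expectation of $\|\delta\|_2^2$ after step $i$, restricted to the event of no failure so far. Then

$$e_i\le e_{i-1}/4+C\sqrt{\tau_i/n_i}.$$

The last term shrinks by at most a factor of two per step. The hypothesis on $L$ gives $L\ge C\log K/\tau_*$, so the final scale is $\tau_*$, and the final batch exceeds $L/4$. The final error is therefore at most

$$C(\log K/L)^2+C\sqrt{\tau_*/L}.$$

Since $\beta\ge\log K$ implies $\tau_*^2\log K\le C$, the second term dominates. By Markov's inequality, with probability at least $0.97$ and up to equivalence,

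$$\|\widehat V-V\|_F^2\le CK\tau_*/L. \tag{14}$$

### C. From Phases to SINR

Let $w=R^{-1}v_0$ and $\widehat R=\mathbf I+p\widehat V\widehat V^H$. Since $\widehat V$ is independent of $v_0$, we have $\widehat w^Hv_0\ge K/2$ with probability at least $1-2M/K$.

The quantity $\mathcal E\,|\widehat w^Hv_0|^2$ is the Gram determinant of $w$ and $\widehat w$ in the $R$ inner product. It is therefore at most $|w|_R^2|\widehat w-w|_R^2$, where $|w|_R^2\le K$. Hence

$$\mathcal E\le\frac4K|Ev_0|^2,\qquad E=R^{-1/2}(R-\widehat R)\widehat R^{-1},\qquad \mathbb E_{v_0}|Ev_0|^2=\|E\|_F^2. \tag{15}$$

With $\Delta=V-\widehat V$, we have $R-\widehat R=p(V\Delta^H+\Delta\widehat V^H)$. Both $\sqrt p\,R^{-1/2}V$ and $\sqrt p\,\widehat V^H\widehat R^{-1}$ are contractions, so $\|E\|_F\le2\sqrt p\,\|\Delta\|_F$. By (14) and Markov's inequality, $\mathcal E\le Cp\tau_*/L$ with probability at least $0.9$. This is the upper bound of Theorem 1.

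For Theorem 3, compute $Y$ from all snapshots and fit a phase-only $\widehat V$ in Frobenius norm. With probability $0.99$, the matrix $E_0=VV^H-\widehat V\widehat V^H$ satisfies $\|E_0\|_F^2\le CK^2/L$. As $V^HV/K\to\mathbf I$, Weyl's inequality shows that both Gram matrices have $M$ eigenvalues above $K/2$.

Let $\Pi$ and $\widehat\Pi$ project onto their ranges. Then $E_0=\Pi E_0+(\mathbf I-\Pi)E_0\widehat\Pi$, which gives $\|E\|_F\le C\sqrt{p/K}\,\|E_0\|_F$. Now (15) yields $\mathcal E^*\le C\beta/L$. ∎

## Appendix D: Lower Bound Derivations

**Lemma 5.** *Let $p\ge1$ and $V'=V+\Delta$. Suppose that $\|V^HV/K-\mathbf I\|$, $|V^Hv_0|/K$, and $\|\Delta\|/\sqrt K$ are at most $0.01$. If $|\Delta^HR^{-1}v_0|\ge\kappa\|\Delta\|$ with $\kappa\ge C/\sqrt K$, then every $w$ has loss at least*

$$c\,(\kappa^2/K)\min\{1,\ p\|\Delta\|^2\}$$

*under $V$ or under $V'$.*

*Proof.* Scale $w$ and the two optimal weights $w_*,w_*'$ to have inner product $K$ with $v_0$. Put $\eta=V^Hv_0/K$ and $S=(V^HV/K+\mathbf I/(pK))^{-1}$. Then

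$$v_0^HR^{-1}v_0=K(1-\eta^HS\eta),\qquad V^Hw_*=\frac{S\eta}{p(1-\eta^HS\eta)} .$$

It follows that $|V'^Hw_*'-V^Hw_*|\le C\|\Delta\|/\sqrt K$.

Let $x$ be the larger of the two losses. Then $|w-w_*|_R^2=\mathcal E|w_*|_R^2\le2Kx$, and likewise with primes. The identity

$$\Delta^Hw_*=\Delta^H(w_*-w)+V'^H(w-w_*')-V^H(w-w_*)+(V'^Hw_*'-V^Hw_*)$$

gives $\kappa\|\Delta\|\le\sqrt{2Kx}\,(\|\Delta\|+2/\sqrt p)+C\|\Delta\|/\sqrt K$. Solve for $x$. ∎

We use Le Cam's two-point argument. Suppose $\theta'$ is a function of $(\theta,v_0)$ such that:

1. the laws of $(\theta',v_0)$ and $(\theta,v_0)$ are within $0.05$ in total variation;
2. the data laws under $\theta$ and $\theta'$ are within $0.05$ on average;
3. with probability at least $0.35$, no weight has loss at most $x$ under both.

If a beamformer exceeds $x$ with probability $\pi_0$, then $2\pi_0+0.05\ge0.35-0.05$. So $\pi_0>0.1$, and $\mathcal E^*\ge x$.

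### A. Three or More Interferers

We first prove that

$$\mathbb E\,J_{k1,k1}\le C\bar J,\qquad \bar J=\min\{1/\sigma,\ K\log\beta\}. \tag{16}$$

The score is a sum over two channels. It thus suffices to bound the information for moving one channel $b$ with unit velocity $\dot b\perp b$.

Reveal the component $g^\perp$ of $g$ orthogonal to the base value of $b$, together with the other channels' noise. This can only increase the information. The other bits now locate $x=b\cdot g\sim\mathcal N(0,M)$ in one interval $S$ of a known partition. With $\mu$ the law of $x$, the conditional information is

$$(\dot b\cdot g)^2\sum_S\sum_\pm\frac{\big(\int_S\sigma^{-1}\Phi'(x/\sigma)\,\mathrm d\mu\big)^2}{\int_S\Phi(\pm x/\sigma)\,\mathrm d\mu}.$$

By Cauchy–Schwarz, an interval contributes at most $\sigma^{-2}\int_S\psi(x/\sigma)\,\mathrm d\mu$ to the double sum. The total is therefore at most $C/\sigma$.

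If no endpoint lies in $[-r,r]$, where $\sigma\le r\le1$, the total is at most $C/r$. Indeed, the central interval has bounded numerators and denominators at least $cr$, while the others contribute at most $C\sigma^{-1}\int_{|v|>r/\sigma}\psi\le C/r$.

A channel $b'$ of another element puts an endpoint in $[-r,r]$ only if $|b'\cdot g^\perp+\sigma\xi'|\le r$. This Gaussian variable has standard deviation at least $\sin\angle(b,b')$. The probability of the event, weighted by $(\dot b\cdot g)^2$, is thus at most $Cr/\sin\angle(b,b')$. The sine is comparable to the torus distance from $b'$ to $\pm b$, so for $M\ge3$,

$$\mathbb E\sin^{-2}\angle(b,b')<\infty. \tag{17}$$

The weighted probability of any endpoint in $[-r,r]$ is therefore at most $CKr$. Summing over dyadic $r$ proves (16).

Now let $e_k=\sin(\theta_{k1}-\arg v_{0k})$. Set $\theta'_{k1}=\theta_{k1}+te_k$, where $t^2=c/(KL\bar J)$, and leave the other phases unchanged. The Jacobian for each element is $1+O(t)$. The two priors thus have squared Hellinger distance $O(Kt^2)$, which gives condition 1.

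Because $v_0$ is uniform, $e$ is independent of $\theta$ and has independent centered entries. The pair $(\theta+t'e,e)$ has the same law for every $t'$. The mean squared Hellinger distance for one snapshot is therefore at most $Ct^2\,\mathbb E[e^TJe]\le Ct^2K\bar J$. This gives condition 2.

By the law of large numbers, $|\Delta^Hv_0|=tK(\frac12+O(t)+o_P(1))$. Also $\|\Delta\|\asymp t\sqrt K$ and $|R^{-1}v_0-v_0|=o_P(\sqrt K)$. So Lemma 5 applies with $\kappa=c\sqrt K$, with probability tending to one. It gives condition 3 with $x=c\min\{1,p/(L\bar J)\}$, which completes Theorem 1. ∎

### B. One or Two Interferers

Let $t^2=c/L$. We construct a map $\Psi$ of the torus and a transform $\tilde g$ of $g$ such that, uniformly,

$$a(\Psi(\vartheta))\cdot\tilde g=(1+O(t))\,a(\vartheta)\cdot g. \tag{18}$$

For $M=1$, take $\Psi(\vartheta)=\vartheta+t\sin4\vartheta$ and $\tilde g=|g|e^{j\Psi(\arg g)}$. Then (18) follows from $|\sin4\vartheta-\sin4\alpha|\le4|\cos(\vartheta-\alpha)|$.

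For $M=2$, let $U=\left(\begin{smallmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{smallmatrix}\right)$, which acts as a Möbius map on the phase difference. The two entries of $Ua(\vartheta)$ have a common modulus $1+O(t)$. Let $\Psi(\vartheta)$ be their phases, and take $\tilde g=U^{-1}g$.

In both cases $\Psi$ commutes with quarter turns and has Jacobian $1+O(t)$. Setting $\theta_k'=\Psi(\theta_k)$ gives condition 1, since $L\ge K$.

Replacing $g$ by $\tilde g$ in the primed model costs $O(t^2)$ in squared Hellinger distance. Given $g$, the bits are then independent. By (18), each differs from its unprimed law by at most $Ct^2\exp(-(b\cdot g)^2/(8\sigma^2))$ in squared Hellinger distance. The total for one snapshot is $O(t^2(1+K\sigma))=O(t^2)$, since $\beta\ge K^2$. This gives condition 2.

The first column $\Delta_1$ has entries $jte^{j\theta_{k1}}f(\theta_k)+O(t^2)$, where $f=\sin4\vartheta_1$ or $f=\sin(\vartheta_2-\vartheta_1)$. In each case the leading term contains a character other than the $e^{j\vartheta_m}$. So with probability tending to one, the component of $\Delta_1$ orthogonal to $V$ has norm at least $ct\sqrt K$. Hence $|R^{-1}\Delta_1|\ge c\|\Delta\|$.

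The sum $X=\Delta_1^HR^{-1}v_0$ satisfies $\mathbb E_{v_0}|X|^4\le2(\mathbb E_{v_0}|X|^2)^2$. By the Paley–Zygmund inequality, $|X|^2\ge0.1|R^{-1}\Delta_1|^2$ with probability at least $0.4$. Lemma 5 with $\kappa=c$ gives condition 3 with $x=c\min\{1/K,p/L\}$, which completes Theorem 3. ∎

## Appendix E: First-Order Coefficient

In the regime of Theorem 2, $\tau_*\asymp\sigma$, $K\sigma\to\infty$, and $K\sigma^2\log^2K\le C$.

*Identifiability.* Suppose $\theta$ is good and $\theta'$ gives the same data law. The initialization argument puts an equivalent of $\theta'$ within $\varepsilon\tau_1$ of $\theta$, with $\bar\delta=0$. Then (8) forces $\delta=0$.

*Known waveforms.* The vectors $b,\partial_1b,\dots,\partial_Mb$ are orthogonal, and the last $M$ have unit norm. If $g$ were observed, the information would therefore be $\iota\mathbf I$, where

$$\iota=2\sigma^{-2}\,\mathbb E\,\psi(b\cdot g/\sigma)\sim\frac{2\int\psi}{\sigma\sqrt{2\pi M}}. \tag{19}$$

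In particular, $J\preceq\iota\mathbf I$.

*Missing information.* Let $b$ range over the $2K$ channels with $q=0,1$, with bits $y_b$. Put $x_b=y_b\,b\cdot g/\sigma$ and $\rho=\Phi'/\Phi$, and recall that $0<-\rho'<1$. With $g$ observed, channel $b$ contributes $S_{bm}=\sigma^{-1}y_b\rho(x_b)\,\partial_mb\cdot g$ to the score. The actual score is the conditional mean given the bits, so

$$\operatorname{tr}(\iota\mathbf I-J)\le2\sum_{b,m}\mathbb E\operatorname{Var}(S_{bm}\mid y).$$

The negative log posterior of $g$ has Hessian $Q=\mathbf I-\sigma^{-2}\sum_b\rho'(x_b)bb^T\succ0$. The Brascamp–Lieb inequality [12, Thm. 4.1] states that $\operatorname{Var}(S\mid y)\le\mathbb E[\nabla S^TQ^{-1}\nabla S\mid y]$. Here

$$\nabla S_{bm}=\sigma^{-2}\rho'(x_b)(\partial_mb\cdot g)\,b+\sigma^{-1}y_b\rho(x_b)\,\partial_mb,$$

and $\sigma^{-2}\sum_b\rho'(x_b)^2\,b^TQ^{-1}b\le d$. Averaging over $\theta$ as well,

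$$\mathbb E\operatorname{tr}(\iota\mathbf I-J)\le C\sigma^{-2}+C\sigma^{-2}\sum_b\mathbb E\big[\rho(x_b)^2\|Q^{-1}\|\big]. \tag{20}$$

For regular $g$, we claim that $\|Q^{-1}\|\to0$ in probability. On the order of $K\sigma$ independent channels with $q=0$ have $|b\cdot g|\le\sigma$, and on them $-\rho'\ge c$. Let $b^\perp$ be the projection of $b$ orthogonal to $g$. By the coarea formula, the conditional law of $(b\cdot g/\sigma,b^\perp)$ converges to the product of the uniform law on $[-1,1]$ and a law with support $a(Z_g)$. This limit has a nonsingular second moment by Lemma 2(i). The law of large numbers gives $Q\succeq c(g)K\sigma\mathbf I$ with probability tending to one, proving the claim.

In each term of (20), delete the element of $b$ from $Q$. This increases $\|Q^{-1}\|$, keeps it at most one, and makes the two factors independent given $g$. By (6), $\mathbb E[\rho(x_b)^2\mid g]\le C\sigma/\min_m|g_m|$, which is integrable. Dominated convergence now gives

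$$\operatorname{tr}(\mathbf I-J/\iota)=o_P(K). \tag{21}$$

*Small eigenvalues.* Let $\theta$ be good, take $\tau=\tau_*$, and let $\theta'\to\theta$ in (8). With coefficients frozen at $\theta$, the mean of $\Gamma^\dagger\widetilde T$ has a Jacobian within $1/4$ of the identity modulo shifts. By the Cramér–Rao inequality, $J$ is nonsingular modulo shifts and

$$\|J^\dagger\|_F\le C\|\mathbb E_\theta\widetilde T\widetilde T^T\|_F .$$

The diagonal blocks on the right are $O(\sigma)$ by Lemma 4. Except with probability $K^{-4}$, $|g|$ and all noises are $O(\sqrt{\log K})$. By (11), $T_k\ne0$ then requires a channel of element $k$ with $|b\cdot g|\le C\sigma\sqrt{\log K}$. So block $(k,l)$ is at most $C\sigma^2\log K\sum_{b,b'}1/\sin\angle(b,b')$, summed over the channels of $k$ and $l$. By (17),

$$\|J^\dagger\|_F^2=O_P(K\sigma^2+K^2\sigma^4\log^2K)=O_P(K\sigma^2).$$

Let $\Pi_0$ project off the shifts, and put $\Xi=J^\dagger-\Pi_0/\iota\succeq0$. Summing over the nonzero eigenvalues $\mu$ of $J$ and using (21),

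$$\operatorname{tr}\Xi=\sum\mu^{-1}(1-\mu/\iota)\le\|J^\dagger\|_F\sqrt{\operatorname{tr}(\mathbf I-J/\iota)}=o_P(K\sigma). \tag{22}$$

*The loss.* Put $w=R^{-1}v_0$ and $\Delta_{km}=jV_{km}\delta_{km}$, and let $\Pi_1$ project off $R^{1/2}w$. Differentiating the weights gives

$$\delta^TH\delta=\frac{|\Pi_1R^{-1/2}p(V\Delta^H+\Delta V^H)w|^2}{v_0^Hw}.$$

In probability, $pV^HR^{-1}V\to\mathbf I$ and $|pV^Hw|\to0$, while $v_0^Hw/K$ and $|w|^2/K$ tend to one. Thus $\sqrt p\,\Pi_1R^{-1/2}V$ is asymptotically an isometry, and uniformly in $\delta$,

$$\sqrt{K\delta^TH\delta}=(1+o_P(1))\sqrt p\,|\Delta^Hw|+O_P(|\delta|).$$

Take $\delta\sim\mathcal N(0,J^\dagger)$, so that $\mathcal C=\mathbb E_\delta\,\delta^TH\delta$. The last term has mean square $O_P(K\sigma)$, which is negligible against $pK\sigma$.

Write $J^\dagger=\mathbf I/\iota+\Xi-(\mathbf I-\Pi_0)/\iota$. The first part contributes exactly $M|w|^2/\iota$ to $\mathbb E_\delta|\Delta^Hw|^2$. Since $\mathbb E_{v_0}|\Delta^Hw|^2\le|\delta|^2$ and $J$ is independent of $v_0$, the other two parts contribute $o_P(K\sigma)$, by (22) and Markov's inequality. Therefore $\mathcal C=(1+o_P(1))\,pM/\iota$, and (19) gives Theorem 2. ∎
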